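# A Short Convergence Proof for the Inexact Regularized Proximal Newton Method under the Luo–Tseng Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yue, Zhou and So analyzed the inexact regularized proximal Newton (IRPN) method under the Luo–Tseng error bound. They obtained convergence of the iterates at a linear, superlinear or quadratic rate, according to the regularization exponent. We give a short, self-contained proof for the unmodified method. The line search accepts every trial step within an explicit radius, so one lemma replaces the separate global and local step-size analyses. One residual inequality then serves both phases, and one induction gives all three rates. The superlinear and quadratic statements are proved exactly as originally stated. The linear statement is false with its printed constants: we exhibit an admissible run whose iterates diverge. We prove it under a condition implied by the one that the original argument actually uses.

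## 1 Introduction

We study the convex problem

$$\min_{x\in\mathbb R^n}\ \{F(x):=f(x)+g(x)\},\tag{1}$$

in which $f$ is smooth and $g$ need not be. A sequential quadratic approximation (SQA), or proximal Newton, method replaces $f$ by a quadratic model, minimizes the resulting function approximately, and searches along the direction so obtained. Lee, Sun and Saunders [5] and Byrd, Nocedal and Oztoprak [2] proved fast local convergence of such methods under strong convexity. For smooth problems, Li et al. [6] had shown that an error bound (EB) suffices if the Hessian is regularized. Yue, Zhou and So [16] extended this to (1). Their IRPN method adds $c\,r(x^k)^\rho I$ to the Hessian, where $r$ is the proximal gradient residual. Their main theorem [16, Theorem 1] concerns problems with the Luo–Tseng EB property [8]. It asserts convergence of the iterates with order $1+\rho$, subject to restrictions on the parameters when $\rho=0$ or $\rho=1$.

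Later work shortened the local part of the analysis. Mordukhovich et al. [11, Lemma 4.1] and Lee and Wright [4, Lemma 2.1] bound the inexact Newton direction directly, whereas [16] passes through the exact minimizer of the model. Both papers allow weaker error bounds and obtain quadratic convergence without knowledge of the EB constant, but they change the rule for accepting steps. Liu et al. [7] and vom Dahl and Kanzow [15] treat variants for non-convex $f$.

For IRPN itself, the shortest proof we can assemble from this literature combines the local estimates of [4, 11] with three further arguments from [16]:

- a lower bound on the step size, from the Lipschitz continuity of $\nabla f$ [16, Lemma 2];
- a lower bound on the length of the direction, used to show that the residuals vanish [16, Corollary 2 and Proposition 2];
- a second analysis of the line search, showing that unit steps are eventually taken [16, Lemma 6].

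Our contribution is to remove this duplication. First, one lemma shows that every trial step of length at most $3\mu_k/L_2$ is accepted, where $\mu_k$ is the regularization parameter and $L_2$ is the Lipschitz constant of $\nabla^2 f$. This replaces both analyses of the line search. Second, the residual inequality needed for the local rate also rules out stagnation, so no lower bound on the direction is needed. Third, once a single residual is small, one induction gives the unit steps and the rate for all $\rho\in[0,1]$ together.

The individual estimates have precedents. That a regularized quadratic model majorizes the objective over short steps is familiar from cubic and gradient regularization [12, 10, 3], and it is applied to the full step in [16, Lemma 6]. Backtracking is controlled through $L_2$ in smooth complexity analyses such as [14]. Our Lemma 2 appears in [16, Section 4.2], and our Lemma 3 is the argument of [11, 4] with explicit constants. Those two papers also track the residual in their local analyses. We prove all three lemmas in full.

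One part of [16, Theorem 1] needs a correction. For $\rho=0$ it assumes $c\le\kappa/4$ and $\eta\le 1/(2(L_1+2)^2)$, where $\kappa$ is the EB constant, $\eta$ is the inner tolerance and $L_1$ is the Lipschitz constant of $\nabla f$. We show that the iterates can diverge under these conditions. Our theorem covers the sufficient condition derived in the proof in [16], and it also covers the printed conditions with $\kappa/4$ replaced by $1/(4\kappa)$.

Section 2 lists the assumptions and the standard facts we use. Section 3 describes IRPN and analyzes its line search, and Section 4 proves the theorem. Section 5, on which that proof does not depend, examines the constants for $\rho=0$. Section 6 concludes.

*Notation.* The optimal value and solution set of (1) are $F^*$ and $\mathcal X$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $\partial$ for the convex subdifferential. Statements and numbering in [16] refer to its arXiv version.

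## 2 Preliminaries

Throughout, $f$ and $g$ are closed proper convex functions, $f$ is twice continuously differentiable on an open set $\mathcal U\supseteq\operatorname{dom}(g)$, and $\mathcal X\ne\emptyset$.

**Assumption 1.** On $\mathcal U$, the gradient $\nabla f$ is $L_1$-Lipschitz and the Hessian $\nabla^2f$ is $L_2$-Lipschitz, where $L_1,L_2>0$.

The usual Taylor estimates follow; see, e.g., [12, Lemma 1].

**Fact 1.** Under Assumption 1, for $x,x+s\in\operatorname{dom}(g)$ we have $0\preceq\nabla^2f(x)\preceq L_1I$ and

$$\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|\le\tfrac{L_2}{2}\|s\|^2,\tag{2}$$

$$f(x+s)\le f(x)+\nabla f(x)^Ts+\tfrac12s^T\nabla^2f(x)s+\tfrac{L_2}{6}\|s\|^3.\tag{3}$$

### 2.1 Optimality Conditions and the Residual

Let $\operatorname{prox}_g(v)$ be the minimizer of $g+\frac12\|\cdot-v\|^2$. For $x\in\operatorname{dom}(g)$, put

$$r(x):=\|x-\operatorname{prox}_g(x-\nabla f(x))\|.$$

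We use the following textbook facts [1].

**Fact 2.**

(a) The map $\operatorname{prox}_g$ is non-expansive, and $y=\operatorname{prox}_g(v)$ if and only if $v-y\in\partial g(y)$.

(b) The conditions $z\in\mathcal X$, $-\nabla f(z)\in\partial g(z)$ and $r(z)=0$ are equivalent.

(c) If $h$ is $\mu$-strongly convex with $\mu\ge0$, $v\in\partial h(y)$ and $w\in\partial h(z)$, then $(v-w)^T(y-z)\ge\mu\|y-z\|^2$. In particular, $\mu\|y-z\|\le\|v-w\|$.

Every $z\in\mathcal X$ equals $\operatorname{prox}_g(z-\nabla f(z))$, so non-expansiveness gives

$$r(x)\le(L_1+2)\|x-z\|\qquad\text{for all }x\in\operatorname{dom}(g),\ z\in\mathcal X.\tag{4}$$

### 2.2 The Luo–Tseng Error Bound

**Assumption 2 (Luo–Tseng EB property).** For each level $\xi\ge F^*$ there are $\kappa,\epsilon>0$ such that

$$\operatorname{dist}(x,\mathcal X)\le\kappa\,r(x)\qquad\text{if }F(x)\le\xi\text{ and }r(x)\le\epsilon.\tag{5}$$

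We fix such $\kappa$ and $\epsilon$ for the level $\xi=F(x^0)$, where $x^0$ is the initial point. By Lemma 1 below, every iterate satisfies $F(x^k)\le\xi$.

## 3 The IRPN Method and Its Line Search

At an iterate $x^k$, write

$$t_k:=r(x^k),\qquad \mu_k:=c\,t_k^\rho,\qquad H_k:=\nabla^2f(x^k)+\mu_kI.$$

The models of $F$ and the residual map of the inner problem are

$$
\begin{aligned}
\ell_k(x)&:=f(x^k)+\nabla f(x^k)^T(x-x^k)+g(x),\\
f_k(x)&:=f(x^k)+\nabla f(x^k)^T(x-x^k)+\tfrac12(x-x^k)^TH_k(x-x^k),\\
q_k(x)&:=f_k(x)+g(x),\\
R_k(x)&:=x-\operatorname{prox}_g(x-\nabla f_k(x)).
\end{aligned}
$$

Note that $q_k$ is $\mu_k$-strongly convex.

**Algorithm 1 (IRPN [16]).** Choose $x^0\in\operatorname{dom}(g)$, $0<\theta<\zeta<1/2$, $\eta,\beta\in(0,1)$, $c>0$ and $\rho\in[0,1]$. For $k=0,1,2,\dots$:

1. Find $\hat x^{k+1}\in\operatorname{dom}(g)$ such that
$$\|R_k(\hat x^{k+1})\|\le\eta\min\{t_k,t_k^{1+\rho}\},\tag{6a}$$
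$$q_k(\hat x^{k+1})-q_k(x^k)\le\zeta\big(\ell_k(\hat x^{k+1})-\ell_k(x^k)\big).\tag{6b}$$
2. Put $d^k:=\hat x^{k+1}-x^k$. Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ for which the trial step $s=\alpha d^k$ satisfies
$$F(x^k)-F(x^k+s)\ge\theta\big(\ell_k(x^k)-\ell_k(x^k+s)\big).\tag{7}$$
3. Set $x^{k+1}:=x^k+\alpha_kd^k$.

If $t_k=0$, then $x^k$ is optimal and the method stops. We therefore assume that $t_k>0$ for all $k$. Our results hold for every choice of the points $\hat x^{k+1}$ allowed by (6).

The following lemma is all that we need to know about the line search.

**Lemma 1.** *Under Assumption 1, a trial step $s=\alpha d^k$ with $\alpha\in(0,1]$ satisfies (7) whenever $L_2\|s\|\le3\mu_k$. Consequently, the line search terminates and*

$$F(x^k)-F(x^{k+1})\ge\frac{\theta\mu_k}{2}\min\Big\{\|d^k\|,\frac{3\beta\mu_k}{L_2}\Big\}^2.\tag{8}$$

*Proof.* The function $\Delta(s):=\ell_k(x^k)-\ell_k(x^k+s)$ is concave and vanishes at $0$. Condition (6b) says that $\frac12(d^k)^TH_kd^k\le(1-\zeta)\Delta(d^k)$. Hence $\Delta(s)\ge\alpha\Delta(d^k)\ge\alpha^2\Delta(d^k)\ge0$. Since $\theta<\zeta$, every trial step satisfies

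$$\tfrac12s^TH_ks\le(1-\theta)\Delta(s).\tag{9}$$

If $L_2\|s\|\le3\mu_k$, the cubic term in (3) is at most $\frac{\mu_k}{2}\|s\|^2$. Therefore

$$F(x^k+s)\le q_k(x^k+s)=F(x^k)-\Delta(s)+\tfrac12s^TH_ks\le F(x^k)-\theta\Delta(s),$$

which is (7). The accepted step $s$ is either $d^k$ or $\beta$ times a rejected step, so $\|s\|\ge\min\{\|d^k\|,3\beta\mu_k/L_2\}$. By (7) and (9), it decreases $F$ by at least $\theta\Delta(s)\ge\frac{\theta\mu_k}{2}\|s\|^2$. ∎

## 4 Convergence Analysis

From the global phase we need only one iterate with a small residual.

**Proposition 1.** *Under Assumption 1, $\inf_kt_k=0$.*

**Theorem 1 (Convergence and Rates of IRPN).** *Let Assumptions 1 and 2 hold. In each of the following cases, $\{x^k\}$ converges to a point $x^*\in\mathcal X$, at a rate that is at least*

*(i) R-linear, if $\rho=0$ and*
$$2c\kappa+\eta\,(L_1+1+c+|1-c|)<1;\tag{10}$$

*(ii) Q-superlinear of order $1+\rho$, if $\rho\in(0,1)$;*

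*(iii) Q-quadratic, if $\rho=1$, $c\ge\kappa L_2$ and $\eta\le\dfrac{\kappa^2L_2}{2(L_1+1)}$.*

Cases (ii) and (iii) are those of [16, Theorem 1]. Condition (10) holds, in particular, when $c\le1/(4\kappa)$ and $\eta\le1/(2(L_1+2)^2)$; see Section 5.1.

The proof uses two more estimates. Lemma 2 bounds the new residual in terms of the direction, and Lemma 3 bounds the direction in terms of the old residual. Lemmas 1 and 2 give Proposition 1, and the three lemmas together give the theorem.

### 4.1 Technical Lemmas

Both lemmas use the following consequence of (2):

$$\|\nabla f(x)-\nabla f_k(x)\|\le\mu_k\|x-x^k\|+\tfrac{L_2}{2}\|x-x^k\|^2\qquad\text{for all }x\in\operatorname{dom}(g).\tag{11}$$

**Lemma 2.** *Under Assumption 1,*

$$r(\hat x^{k+1})\le\eta\min\{t_k,t_k^{1+\rho}\}+\mu_k\|d^k\|+\tfrac{L_2}{2}\|d^k\|^2.$$

*Proof.* Non-expansiveness gives $r(x)\le\|R_k(x)\|+\|\nabla f(x)-\nabla f_k(x)\|$. Take $x=\hat x^{k+1}$ and apply (6a) and (11). ∎

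**Lemma 3.** *Under Assumptions 1 and 2, if $t_k\le\epsilon$, then*

$$\|d^k\|\le\Big(2\kappa+\frac\eta c\big(L_1+\mu_k+|1-\mu_k|\big)+\frac{\kappa^2L_2}{2c}\,t_k^{1-\rho}\Big)t_k.$$

*Proof.* Let $z$ be the projection of $x^k$ onto $\mathcal X$, so that $\|z-x^k\|\le\kappa t_k$ by (5). Put $e:=R_k(\hat x^{k+1})$ and $y:=\hat x^{k+1}-e$. By Fact 2, $e-\nabla f_k(\hat x^{k+1})\in\partial g(y)$ and $-\nabla f(z)\in\partial g(z)$. Adding $\nabla f_k(y)$ and $\nabla f_k(z)$, respectively, we get

$$(I-H_k)e\in\partial q_k(y),\qquad\nabla f_k(z)-\nabla f(z)\in\partial q_k(z).\tag{12}$$

Since $\|I-H_k\|\le L_1+|1-\mu_k|$, Fact 2(c) and (11) yield

$$\mu_k\|y-z\|\le(L_1+|1-\mu_k|)\|e\|+\mu_k\kappa t_k+\tfrac{L_2}{2}\kappa^2t_k^2.$$

Insert this into $\|d^k\|\le\|e\|+\|y-z\|+\kappa t_k$, and use $\|e\|\le\eta t_k^{1+\rho}=\eta\mu_kt_k/c$. ∎

### 4.2 Proof of Proposition 1

Suppose that $t_k\ge t>0$ for all $k$. Then $\mu_k\ge ct^\rho$. Since $F$ is bounded below, (8) forces $d^k\to0$. By Lemma 1, $x^{k+1}=\hat x^{k+1}$ for all large $k$. For such $k$, Lemma 2 gives

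$$\frac{t_{k+1}}{t_k}\le\eta+c\,t^{\rho-1}\|d^k\|+\frac{L_2}{2t}\|d^k\|^2\longrightarrow\eta<1.$$

Hence $t_k\to0$, a contradiction. ∎

### 4.3 Proof of Theorem 1

*Choice of a threshold.* Let $M:=L_1+c+|1-c|$ if $\rho=0$, and $M:=L_1+1$ if $\rho>0$. Consider $\tau\in(0,\epsilon]$, with $c\tau^\rho\le1$ if $\rho>0$. Then $L_1+\mu_k+|1-\mu_k|=M$ whenever $t_k\le\tau$. Put

$$D:=2\kappa+\frac{\eta M}{c}+\frac{\kappa^2L_2}{2c}\tau^{1-\rho},\qquad C:=\eta+cD+\frac{L_2}{2}D^2\tau^{1-\rho}.$$

Both quantities stay bounded as $\tau\downarrow0$. We fix $\tau$ so small that

$$L_2D\tau^{1-\rho}\le3c\qquad\text{and}\qquad\gamma:=C\tau^\rho<1.\tag{13}$$

This is clearly possible for $0<\rho<1$, and each endpoint leaves one inequality to check.

- If $\rho=0$, then $\gamma\to\eta+2c\kappa+\eta M$ as $\tau\downarrow0$. This limit is less than $1$ by (10).
- If $\rho=1$, the conditions in (iii) give
$$L_2D=2\kappa L_2+\frac{\eta(L_1+1)L_2}{c}+\frac{\kappa^2L_2^2}{2c}\le2c+\frac c2+\frac c2=3c.$$

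*Induction.* Suppose that $t_k\le\tau$. Lemma 3 gives $\|d^k\|\le Dt_k$, so $L_2\|d^k\|\le L_2D\tau^{1-\rho}t_k^\rho\le3\mu_k$. By Lemma 1 the unit step is accepted. With Lemma 2, we obtain

$$\|x^{k+1}-x^k\|\le Dt_k,\qquad t_{k+1}\le Ct_k^{1+\rho}\le\gamma t_k.\tag{14}$$

In particular, $t_{k+1}\le\tau$. Proposition 1 provides an index $K$ with $t_K\le\tau$, so (14) holds for all $k\ge K$.

*Conclusion.* By (14), the step lengths are dominated by a geometric sequence. Thus $x^k$ converges to some $x^*$, and

$$\|x^k-x^*\|\le\frac{D\,t_k}{1-\gamma}\le\frac{D\tau}{1-\gamma}\,\gamma^{k-K}\qquad(k\ge K).$$

By (5) and the closedness of $\mathcal X$, we have $x^*\in\mathcal X$. This proves R-linear convergence in all three cases. Finally, (14) and (4) give, for $k\ge K$,

$$\|x^{k+1}-x^*\|\le\frac{DC}{1-\gamma}\,t_k^{1+\rho}\le\frac{DC(L_1+2)^{1+\rho}}{1-\gamma}\,\|x^k-x^*\|^{1+\rho}.$$

This proves (ii) and (iii). ∎

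## 5 The Case of Constant Regularization

In this section $\rho=0$, so that $\mu_k=c$.

### 5.1 Comparison with the Original Conditions

Applying (4) and (5) at an iterate with $0<t_k\le\epsilon$ shows that $\kappa(L_1+2)\ge1$. The sufficient condition derived at the end of [16, Section 4.2] can be rearranged as

$$2c\kappa+\kappa(L_1+2)\,\eta\,(L_1+1+c+|1-c|)<1.\tag{15}$$

It therefore implies (10).

Next, let $c\le1/(4\kappa)$ and $\eta\le1/(2(L_1+2)^2)$. Then $c\le(L_1+2)/4$, and the left side of (10) is at most

$$\frac12+\eta(L_1+2+2c)\le\frac12+\frac{3}{4(L_1+2)}<1.$$

In particular, Theorem 1 covers the printed range $c\le\kappa/4$, $\eta\le1/(2(L_1+2)^2)$ whenever $\kappa\le1$. In general, however, the printed conditions do not imply (15), and they do not ensure convergence.

### 5.2 A Counterexample

**Proposition 2.** *There is an instance of (1) satisfying Assumptions 1 and 2 on which Algorithm 1, with*

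$$\rho=0,\qquad c=\frac\kappa4,\qquad\eta=\frac1{2(L_1+3)^2}<\frac1{2(L_1+2)^2},$$

*admits a run with $\|x^k\|\to\infty$ and $\operatorname{dist}(x^k,\mathcal X)=\Theta(1/k)$. Here $\kappa$ is the least valid EB constant, and $\theta,\zeta,\beta$ are any admissible values.*

*Proof.* Let $a=1/200$, $c=(1+a^2)/(4a^2)$, $\kappa=4c$ and $\eta=1/32$. On $\mathbb R^4$, define

$$f(x)=\frac{x_1^2+x_2^2}{2}+\frac{x_3^2}{2\kappa},\qquad g(x)=\max\{0,\,|x_2|-ax_1\}.$$

Assumption 1 holds with $L_1=1$ and any $L_2>0$, and $\mathcal X$ is the $x_4$-axis. The point $x-\nabla f(x)$ always minimizes $g$, so $r(x)=\|\nabla f(x)\|$. Hence $\operatorname{dist}(x,\mathcal X)\le\kappa r(x)$ everywhere, with equality on the $x_3$-axis.

For $k\ge1$, put $u_k=1/(1200k)$, $\sigma_k=(-1)^k$ and

$$x^k=(u_k,\ 2a\sigma_ku_k,\ 0,\ w_k),\qquad w_k=\frac{4a}{c}\sum_{j=1}^{k-1}u_j.$$

Then $w_k\to\infty$ and $\operatorname{dist}(x^k,\mathcal X)=\Theta(1/k)$. It suffices to show that, for all large $k$, the choice $\hat x^{k+1}=x^{k+1}$ satisfies (6) and gives $\alpha_k=1$. A tail of the sequence is then a run of the algorithm. Since $u_k-u_{k+1}=1200u_ku_{k+1}$, we have

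$$d^k=4au_k\,(0,-\sigma_k,0,1/c)+O(u_k^2).$$

*Condition (6a).* As $f$ is quadratic, $\nabla f_k(x^{k+1})=\nabla f(x^{k+1})+cd^k$. Thus

$$x^{k+1}-\nabla f_k(x^{k+1})=v+O(u_k^2),\qquad v:=(0,\ 4ac\sigma_ku_k,\ 0,\ w_{k+1}-4au_k).$$

Let $y:=(u_k,\ a\sigma_ku_k,\ 0,\ w_{k+1}-4au_k)$. The set $\partial g(y)$ is the segment from $0$ to $(-a,\sigma_k,0,0)$. Because $4ac=a+1/a$ and $u_k\le a$,

$$v-y=\frac{u_k}{a}(-a,\sigma_k,0,0)\in\partial g(y),$$

so $y=\operatorname{prox}_g(v)$. By non-expansiveness,

$$R_k(x^{k+1})=x^{k+1}-y+O(u_k^2)=au_k\,(0,-3\sigma_k,0,4)+O(u_k^2).$$

Its norm is $u_k/40+O(u_k^2)$, which for large $k$ is below $u_k/32\le\eta\,r(x^k)$.

*Condition (6b).* We have $g(x^k)=au_k$ and $\nabla f(x^k)^Td^k\le0$. Hence

$$\Delta:=\ell_k(x^k)-\ell_k(x^{k+1})\ge a(u_k-u_{k+1})=(6+o(1))u_k^2.$$

For large $k$, we also have

$$(d^k)^TH_kd^k\le(1+c)\|d^k\|^2=\big((4+20a^2)(1+c^{-2})+o(1)\big)u_k^2\le5u_k^2.$$

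Thus $\frac12(d^k)^TH_kd^k\le\frac12\Delta\le(1-\zeta)\Delta$, which is (6b).

Finally, $d^k\to0$, so Lemma 1 gives $\alpha_k=1$ for large $k$. ∎

### 5.3 Arbitrary Regularization Constants

Section 5.1 keeps the printed bound on $\eta$ and changes the one on $c$. One may instead allow any $c$ and reduce $\eta$. The argument is a perturbation of the classical proximal point estimate of Rockafellar [13] and Luque [9].

**Proposition 3.** *Let Assumptions 1 and 2 hold, and let $\rho=0$ and $c>0$. There is an $\eta_0>0$, depending only on $c,\kappa,L_1$, such that $\{x^k\}$ converges R-linearly to a point of $\mathcal X$ whenever $\eta\le\eta_0$.*

*Proof.* By Lemma 1, $d^k\to0$ and eventually $\alpha_k=1$. Lemma 2 then gives $t_{k+1}\le\eta t_k+o(1)$. Hence $t_k\to0$ and $\delta_k:=\operatorname{dist}(x^k,\mathcal X)\to0$. Take $k$ so large that $\alpha_k=1$, $\max\{t_k,t_{k+1}\}\le\epsilon$ and $L_2\delta_k\le\eta$. The implied constants below depend only on $c,\kappa,L_1$.

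With $e,y,z$ as in the proof of Lemma 3, put

$$p:=\frac1c\Big((I-H_k)e+\nabla f(z)-\nabla f(x^k)-\nabla^2f(x^k)(z-x^k)\Big).$$

By (6a), (4) and (2), both $\|e\|$ and $\|p\|$ are $O(\eta\delta_k)$. The difference of the two subgradients in (12) is $c(x^k+p-z)$. Fact 2(c) therefore gives $(x^k+p-y)^T(y-z)\ge0$, and so

$$\|y-z\|^2+\|x^k+p-y\|^2\le\|x^k+p-z\|^2.$$

Since $x^{k+1}=y+e$, it follows that

$$\big(\delta_{k+1}^2+\|d^k\|^2\big)^{1/2}\le(1+O(\eta))\,\delta_k.$$

In particular, $\|d^k\|=O(\delta_k)$. Now (5) and Lemma 2 give $\delta_{k+1}\le c\kappa\|d^k\|+O(\eta\delta_k)$. Combining this with the last display, we get

$$\delta_{k+1}\le\Big(\frac{c\kappa}{\sqrt{1+c^2\kappa^2}}+O(\eta)\Big)\delta_k.$$

For small $\eta$ the factor is less than $1$. The claim follows by summing $\|d^k\|=O(\delta_k)$ as in Section 4.3. ∎

## 6 Conclusions

The convergence theorem for IRPN follows from three short estimates: an acceptance radius for the line search, a bound on the new residual, and a bound on the direction. The first two are used in both the global and the local phase. The parameter restrictions at $\rho=1$ and $\rho=0$ serve only to secure the two inequalities in (13). For $\rho=0$, the printed restrictions of [16] are insufficient, and linear convergence is restored by changing either the bound on $c$ or the bound on $\eta$.
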